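\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\sd}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\bb}[1]{\mathbf{#1}}
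\newcommand{\sigx}{\sigma_{\mathbf x}}
\newcommand{\AS}{{\rm(\textbf{AS}$^2$)}}
\newcommand{\GS}{{\rm(\textbf{GS}$^2$)}}
\newcommand{\EK}{{\rm(\textbf{Ek}$^2$)}}

\begin{document}

\title{A Second-Order Sequential Extremal Principle\\ and the Banach Spaces in Which It Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A second-order counterpart of the sequential extended extremal principle is studied. It says that closed sets are approximately stationary of order two at a sequence exactly when they have, at nearby points, normals that cancel and curvature forms whose sum is asymptotically nonnegative. Both conditions allow linear changes of variables tending to the identity. We prove that the principle is valid for all closed subsets of a Banach space if and only if the space satisfies a second-order Ekeland principle for a single function and contains no isomorphic copy of $\ell_2$. The first requirement forces an equivalent $2$-smooth norm. For UMD spaces, the criterion becomes: type $2$ and no copy of $\ell_2$. Thus, the principle holds in $\ell_p$ precisely for $2<p<\infty$, although it fails in every infinite-dimensional Hilbert space. For weakly closed sets, the Ekeland requirement alone is sufficient. The proof extends the second-order fuzzy sum rule of Crandall and Ishii to these settings. As an application, we obtain second-order necessary conditions for minimising sequences of constrained problems.
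\end{abstract}

\section{Introduction}

The \emph{extremal principle} of Kruger and Mordukhovich \cite{KM} takes the place of the separation theorem when the sets are not convex. Two theorems delimit it exactly. Mordukhovich and Shao \cite{MS} found the spaces in which it holds with Fr\'echet normals: the Asplund spaces. Kruger found the primal property which its conclusion expresses: approximate stationarity (see \cite{K03}). Cuong and Kruger \cite{CK}, and then Cuong, Kruger and Thao \cite{CKT}, carried the latter theorem over from points to arbitrary, possibly unbounded, sequences. This paper proves second-order counterparts of both theorems in the model of \cite{CKT}, which we now recall.

Let $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ be nonempty subsets of a real Banach space $X\ne\{0\}$. Put $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_n$ and fix a sequence $\sigx:=\{\bb x^k\}\subset\widehat\Omega$. Bold letters denote tuples, as in $\bb y=(y_1,\ldots,y_n)$. Set
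\[
\zeta(\bb y):=\inf\{\|x\|\mid y_i+x\in\Omega_i\ (i=1,\ldots,n)\}.
\]

\begin{definition}[Sequential extremality and approximate stationarity \cite{CKT}]\label{D1}
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is called
\begin{enumerate}
\item \emph{extremal} at $\sigx$ if $\liminf_k\zeta(\bb x^k+\bb a^k)>0$ for some nonzero $\bb a^k\to0$;
\item \emph{approximately stationary} at $\sigx$ if $\|\bb a^k\|/\zeta(\bb u^k+\bb a^k)\to0$ for some nonzero $\bb a^k\to0$ and some $\bb u^k\in\widehat\Omega$ with $\bb u^k-\bb x^k\to0$.
\end{enumerate}
The constant sequence $\bb x^k=(\bar x,\ldots,\bar x)$ gives the conventional properties at a point $\bar x$.
\end{definition}

\begin{theorem}[First-order principle {\cite[Section~3]{CKT}}]\label{T1}
Closed subsets of an Asplund space are approximately stationary at $\sigx$ if and only if there are $\bb u^k\in\widehat\Omega$ with $\bb u^k-\bb x^k\to0$ and Fr\'echet normals $x_i^{*k}$ to $\Omega_i$ at $u_i^k$ such that $\|\bb x^{*k}\|=1$ and $\sum_ix_i^{*k}\to0$.
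\end{theorem}

This dual condition cannot tell an extremal collection from an approximately stationary one, just as a vanishing derivative cannot tell a minimum from a maximum. One of the aims of \cite{CKT} is to restrict the dual variables further, but the primal-dual condition introduced there is again satisfied by every approximately stationary collection. The missing information is curvature.

In finite dimensions, curvature can be recovered with the theorem on sums of Crandall and Ishii \cite{CI,CIL}; see \cite{DE,IP} for its use in nonsmooth analysis. Deville and El Haddad \cite{DE} showed that the resulting second-order sum rule fails in infinite-dimensional Hilbert spaces. Its Hilbert space substitutes either keep a large remainder on a subspace of finite codimension \cite{Lions,CKS} or assume semicontinuity in a weaker topology \cite{Sw}. We are not aware of an infinite-dimensional space in which the unrestricted rule was known. It turns out that, once a second-order variational principle for one function is available, the only obstruction is the presence of $\ell_2$.

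The results are as follows.
\begin{enumerate}
\item We define approximate stationarity of order two, \AS, by squaring the denominator in Definition~\ref{D1}(ii), and a dual condition \GS\ which involves a normal and a quadratic form for each set. Both allow linear changes of variables tending to the identity. Extremality implies \AS.
\item Conditions \AS\ and \GS\ are equivalent for all closed subsets of $X$ \emph{if and only if $X$ has the second-order Ekeland property \EK\ and contains no isomorphic copy of $\ell_2$} (Theorem~\ref{Tmain}). In every other Banach space, some extremal pair of closed sets violates \GS. For weakly closed sets, \EK\ alone is sufficient (Theorem~\ref{TEP}).
\item Property \EK\ implies that $X$ has an equivalent $2$-smooth norm (Theorem~\ref{Tsm}). For UMD spaces, the criterion in (ii) is equivalent to \emph{type $2$ and no copy of $\ell_2$}. In particular, the principle holds in $\ell_p$ exactly when $2<p<\infty$, and in none of the spaces $L_p[0,1]$ (Corollary~\ref{Cmain}).
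\item In spaces with \EK\ and without $\ell_2$, the second-order fuzzy sum rule holds at decoupled minima of arbitrary lower semicontinuous functions (Theorem~\ref{Tsum}).
\end{enumerate}

The sequential model matters for (ii): we prove that \EK\ is necessary by placing a family of counterexamples along one unbounded sequence.

Section~\ref{S2} contains the definitions and the implication \GS\ $\Rightarrow$ \AS. Section~\ref{S3} studies property \EK, and Section~\ref{S4} proves the sum rule. The extremal principle and the description of the spaces are in Section~\ref{S5}. Section~\ref{S6} treats constrained minimisation, and Section~\ref{S7} lists what remains open.

\subsubsection*{Preliminaries}

We write $\B$ and $\cB$ for the open and closed unit balls, $\R_\infty:=\R\cup\{+\infty\}$, $i_\Omega$ for the indicator function of $\Omega$, and `lsc' for lower semicontinuous. Products carry the $\ell_2$-sum norm. All the qualitative properties below are unaffected by equivalent renorming. Conditions on terms of sequences are required only for large $k$. By `$X$ contains $\ell_2$' we mean that $X$ has a subspace isomorphic to $\ell_2$. If it does not, then neither do $X\times\R$ and the powers $X^m$, because finite sums of strictly singular operators are strictly singular.

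\paragraph{Second-order subdifferentials and normals.}
Let $\Q(X)$ be the Banach space of continuous quadratic forms on $X$, with $\|q\|:=\sup_{\cB}|q|$. The notation $q\succeq-\eps$ means that $q(h)\ge-\eps\|h\|^2$ for all $h$. Given $f:X\to\R_\infty$, $x\in\dom f$ and $\eps\ge0$, let $\sd^2_\eps f(x)$ be the set of $(x^*,q)\in X^*\times\Q(X)$ with
\[
\liminf_{h\to0}\frac{f(x+h)-f(x)-\ang{x^*,h}-q(h)}{\|h\|^2}\ge-\eps .
\]
Then $\sd^2f:=\sd_0^2f$ is the usual second-order subjet. We put $N^2_\Omega(x):=\sd^2i_\Omega(x)$. Thus, $(x^*,q)\in N^2_\Omega(x)$ means that
\[
\ang{x^*,h}+q(h)\le o(\|h\|^2)\quad\text{for } x+h\in\Omega,
\]
and it implies that $x^*$ is a Fr\'echet normal. The sets $\sd^2_\eps f$ with $\eps>0$ are only used in proofs.

\paragraph{Smooth norms.}
A norm is \emph{$2$-smooth} if its modulus of smoothness has power type~$2$. Equivalently, $\|\cdot\|^2$ has a Lipschitz derivative $J$. Then $\|Jx\|=2\|x\|$ and, for some $K\ge1$,
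\begin{equation}\label{sm}
\|x+h\|^2\le\|x\|^2+\ang{Jx,h}+K\|h\|^2\quad(x,h\in X).
\end{equation}
Such a space is reflexive and has type $2$, and \eqref{sm} passes to products with the same $K$. For $c\ge0$, inequality \eqref{sm} gives the rule
\begin{equation}\label{rule}
(x^*,q)\in\sd^2_\eps(f+c\|\cdot-x_0\|^2)(x)\ \Longrightarrow\ (x^*-cJ(x-x_0),q)\in\sd^2_{\eps+Kc}f(x).
\end{equation}
A space is \emph{UMD} if there is a constant $b$ such that $\E\|\sum_jd_j\|^2\le b\,\E\|\sum_j\pm d_j\|^2$ for all finite martingale difference sequences and all choices of signs; see \cite{HNVW}.

\paragraph{Two tools.}
We rely on the following known theorems.

\begin{theorem}[Stegall \cite{St}]\label{TSt}
Let $E$ be reflexive and $G:E\to\R_\infty$ be lsc and bounded below, with nonempty bounded domain. Then there are $\ell\in E^*$ of arbitrarily small norm such that $G-\ell$ attains its minimum.
\end{theorem}

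Since the domain is bounded, the values of $G$ at these minimisers tend to $\inf G$ as $\ell\to0$.

\begin{theorem}[Crandall and Ishii]\label{TCI}
Let $g_1,\ldots,g_n:\R^m\to\R_\infty$ be lsc, $g_i(0)=0$, and
$\sum_ig_i(\xi_i)+\sum_{i<n}|\xi_i-\xi_n|^2\ge0$ for all $\xi_1,\ldots,\xi_n$ near $0$. Then, for every $\eps>0$, there are $\xi_i$ and $(\xi_i^*,p_i)\in\sd^2g_i(\xi_i)$ such that $|\xi_i|,|g_i(\xi_i)|,|\xi_i^*|<\eps$ and $\sum_ip_i\succeq-\eps$.
\end{theorem}

This is \cite[Theorem~3.2]{CIL} applied to the functions $-\min\{g_i,1\}$; note that the Hessian of the penalty annihilates the diagonal.

\section{Stationarity and separation of order two}\label{S2}

For a tuple $\bb T=(T_1,\ldots,T_n)$ of bounded linear operators on $X$, put
\[
\zeta(\bb y;\bb T):=\inf\{\|x\|\mid y_i+T_ix\in\Omega_i\ (i=1,\ldots,n)\}.
\]
Convergence of operators is always in the operator norm.

\begin{definition}[Approximate stationarity and generalised separation of order two]\label{D2}
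The collection $\{\Omega_1,\ldots,\Omega_n\}$ satisfies at $\sigx$
\begin{enumerate}
\item condition \AS\ if there are $\bb u^k\in\widehat\Omega$ with $\bb u^k-\bb x^k\to0$, operators $T_i^k\to I$ and nonzero $\bb a^k\to0$ such that
\[
\frac{\|\bb a^k\|}{\zeta(\bb u^k+\bb a^k;\bb T^k)^2}\to0;
\]
\item condition \GS\ if there are $\bb u^k\in\widehat\Omega$ with $\bb u^k-\bb x^k\to0$, operators $T_i^k\to I$, pairs $(x_i^{*k},q_i^k)\in N^2_{\Omega_i}(u_i^k)$ and positive $\eps^k\to0$ such that
\begin{equation}\label{gs}
\|\bb x^{*k}\|=1,\qquad\sum_{i=1}^nx_i^{*k}\circ T_i^k=0,\qquad\sum_{i=1}^nq_i^k\circ T_i^k\succeq-\eps^k .
\end{equation}
\end{enumerate}
\end{definition}

Extremality at $\sigx$ implies \AS, with $\bb u^k=\bb x^k$ and $T_i^k=I$. Condition \GS\ implies the dual condition in Theorem~\ref{T1}. The first example shows that it is strictly stronger, and the second one explains the presence of the operators.

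\begin{example}
The sets $\Omega_1:=\{(s,t)\mid t\ge-s^2\}$ and $\Omega_2:=\{(s,t)\mid t\le0\}$ in $\R^2$ are approximately stationary at the origin \cite[Section~2.1]{CKT}. Suppose that \eqref{gs} holds, so that $\|x_i^{*k}\|\to1/\sqrt2$. Take a unit vector $x$ with $\ang{x_1^{*k},T_1^kx}=0$. Then $T_i^kx$ is tangent to the boundary of $\Omega_i$ at $u_i^k$. Testing the definition of $N^2$ along the two boundaries gives $q_2^k(T_2^kx)\le0$ and $q_1^k(T_1^kx)\le-1/\sqrt2+o(1)$, a contradiction. Hence, \GS\ fails.
\end{example}

\begin{example}
In $\R^4$ with coordinates $(y_1,y_2,s,t)$, the sets
\[
\Omega_1:=\{t\ge|y_1|-|y_2|+e^s(y_1^2+y_2^2)\},\qquad\Omega_2:=\{t\le|y_1|-|y_2|\}
\]
are extremal at the origin. Nonzero Fr\'echet normals to $\Omega_1$ exist only where $y_2\ne0$, and their $s$-components are positive. Fr\'echet normals to $\Omega_2$ have zero $s$-components. So \eqref{gs} cannot hold with $T_i^k=I$.
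\end{example}

The dual condition implies the primal one in every Banach space. It even implies conventional extremality after a vanishing deformation.

\begin{proposition}\label{Psuf}
Condition \GS\ implies \AS. Moreover, with the data from \GS, there are unit vectors $\bb d^k\in X^n$ such that, for each large $k$, the sets
\begin{equation}\label{def}
\{x\in X\mid u_i^k+T_i^kx+4\eps^k\|x\|^2d_i^k\in\Omega_i\}\quad(i=1,\ldots,n)
\end{equation}
are extremal at the point $0$.
\end{proposition}

\begin{proof}
Fix a large $k$ and omit it from the notation. Suppose that $x\in X$ and $\bb e\in X^n$ satisfy
\begin{equation}\label{cone}
\ang{\bb x^*,\bb e}\ge\|\bb e\|/2\quad\text{and}\quad u_i+T_ix+e_i\in\Omega_i\quad(i=1,\ldots,n).
\end{equation}
Adding the inequalities which define the $n$ normals and using \eqref{gs}, we obtain
\[
\|\bb e\|/2-\eps\|x\|^2-C\|\bb e\|(\|x\|+\|\bb e\|)\le o(\|x\|^2+\|\bb e\|^2)
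\]
with $C$ independent of $(x,\bb e)$. Hence, there is a $\delta>0$ such that \eqref{cone} and $\|x\|,\|\bb e\|\le\delta$ imply $\|\bb e\|\le3\eps\|x\|^2$.

Choose a unit vector $\bb d$ with $\ang{\bb x^*,\bb d}>1/2$. Taking $\bb e=t\bb d$, we see that $t/\zeta(\bb u+t\bb d;\bb T)^2\le3\eps$ for all small $t>0$. This proves \AS.

Now let $t>0$, and suppose that $x+tT_i^{-1}d_i$ belongs to the $i$th set in \eqref{def} for each $i$. Then the inclusions in \eqref{cone} hold with $e_i:=(t+4\eps\|x+tT_i^{-1}d_i\|^2)d_i$. As $(x,t)\to0$, we have $\bb e=(t+4\eps\|x\|^2)(\bb d+o(1))$. So, for small $(x,t)$, all of \eqref{cone} holds while $\|\bb e\|>3\eps\|x\|^2$, which is impossible. Thus, the translated sets have no common point in a fixed ball around $0$ for all small $t>0$.
\end{proof}

\section{The second-order Ekeland property}\label{S3}

\begin{definition}\label{DEk}
A Banach space $X$ has the \emph{second-order Ekeland property} \EK\ if there is a $\kappa>0$ with the following property. Whenever $f:X\to\R_\infty$ is lsc, $x_0\in\dom f$, $r,\eta>0$ and $f\ge f(x_0)-\eta$ on $x_0+r\cB$, there are $x\in x_0+r\B$ and $(x^*,q)\in\sd^2f(x)$ such that
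\[
f(x)\le f(x_0)+\kappa\eta,\qquad\|x^*\|\le\kappa\eta/r,\qquad q\succeq-\kappa\eta/r^2 .
\]
\end{definition}

By scaling, it suffices to check this for \emph{normalised} data: $x_0=0$, $r=\eta=1$, $f(0)=0$.

\begin{remark}\label{Rsm}
Smooth variational principles \cite{BP,DGZ} provide examples. Let $X$ be a Hilbert space (with $p:=2$), $\ell_p$ or $L_p$, where $2\le p<\infty$. Then $\|\cdot\|^p$ is twice Fr\'echet differentiable with derivatives bounded on $\cB$. Applying Theorem~\ref{TSt} to $f+3\|\cdot\|^p+i_{\cB}$ for normalised data, we get a minimiser in $\B$, and \EK\ follows.
\end{remark}

\begin{lemma}\label{Lel}
Let $X$ have \EK\ with constant $\kappa$.
\begin{enumerate}
\item The space $X\times\R$ has \EK.
\item If $f$ is lsc and $(x^*,q)\in\sd^2_\eps f(x)$ with $\eps>0$, then there are $x^j\to x$ and $(x^{*j},q^j)\in\sd^2f(x^j)$ such that $f(x^j)\to f(x)$, $x^{*j}\to x^*$ and $q^j-q\succeq-2\kappa\eps$.
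\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the maximum norm and normalised data. The function
\[
g(x):=\min_{|t|\le1}\big(f(x,t)+(\kappa+2)t^2\big)
\]
is lsc, $g(0)\le0$, and $g\ge-1$ on $\cB$. Take $x\in\B$ and $(x^*,q)\in\sd^2g(x)$ as in Definition~\ref{DEk}, and let $t$ attain the minimum for this $x$. Then $f(x,t)\le g(x)\le\kappa$, and so $|t|<1$. The inequality $f(x+h,t+s)\ge g(x+h)-(\kappa+2)(t+s)^2$ holds for small $s$, with equality at $(h,s)=0$. Hence, the functional $(x^*,-2(\kappa+2)t)$ and the form $q(h)-(\kappa+2)s^2$ make up an element of $\sd^2f(x,t)$ with the required bounds.

(ii) Put $g(h):=f(x+h)-f(x)-\ang{x^*,h}-q(h)$. For small $r$, we have $g\ge-2\eps r^2$ on $r\cB$. So there are $h\in r\B$ and $(h^*,p)\in\sd^2g(h)$ with $g(h)=O(r^2)$, $\|h^*\|=O(r)$ and $p\succeq-2\kappa\eps$. Then $(x^*+q'(h)+h^*,q+p)\in\sd^2f(x+h)$. Let $r\to0$.
\end{proof}

The next theorem is proved by Perron's method in finitely many directions at a time.

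\begin{theorem}\label{Tsm}
A Banach space with \EK\ has an equivalent $2$-smooth norm.
\end{theorem}

\begin{proof}
Put $c:=\kappa+1$. Let $E\subset X$ be a finite-dimensional subspace, and let $|\cdot|$ be a Euclidean norm on $E$ with $2|h|^2\le\|h\|^2$. Let $\mathcal U_E$ consist of all $u:X\to\R$ such that $u\ge\|\cdot\|$ and
\[
t\mapsto u(x+th)-ct^2\|h\|^2\quad\text{is concave for all }x\in X,\ h\in E .
\]
If $\Pi$ is a bounded projection onto $E$, then $\|x-\Pi x\|+|\Pi x|^2+C$ is such a function for large $C$. The pointwise infimum $u_E$ of $\mathcal U_E$ belongs to $\mathcal U_E$. So do the functions
\[
u_E(-\,\cdot),\qquad u_E(\cdot+y)+\|y\|,\qquad\tfrac12\big(u_E(\cdot+y)+u_E(\cdot-y)\big)\qquad(y\in X).
\]
By minimality, $u_E$ is even, $1$-Lipschitz and convex.

By \EK, there are $x\in\B$ and $(x^*,q)\in\sd^2(-u_E)(x)$ with $q\succeq-\kappa$. We claim that $u_E(x)=\|x\|$. Suppose that $u_E(x)>\|x\|$, and define on $E$
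\[
P(h):=u_E(x)-\ang{x^*,h}-q(h)+2|h|^2-s^2/2 .
\]
If $s>0$ is small and $|h|\le s$, then $P(h)\ge\|x+h\|$ and $P(h)\ge u_E(x+h)+|h|^2-s^2/2$. Replace $u_E(x+h)$ by $\min\{u_E(x+h),P(h)\}$ for $h\in E$, $|h|\le s$. Nothing changes when $|h|>s/\sqrt2$. The quadratic part of $P$ is at most $c\|h\|^2$, and concavity along a line is a local property. So the new function is in $\mathcal U_E$. It is smaller than $u_E$ at $x$, and this contradiction proves the claim.

Since $u_E$ is even and convex, $u_E(0)\le u_E(x)<1$, whence $u_E\le\|\cdot\|+1$. The functions $u_E$ increase with $E$. Their limit $u$ is convex and $1$-Lipschitz, lies between $\|\cdot\|$ and $\|\cdot\|+1$, and satisfies
\[
u(y+h)+u(y-h)-2u(y)\le2c\|h\|^2\quad(y,h\in X).
\]
Such a function has a Lipschitz derivative \cite[Section~V.3]{DGZ}. Composing it with a smooth cut-off function, we obtain a bump function with Lipschitz derivative. By the theorem of Fabian, Whitfield and Zizler \cite{FWZ} (see also \cite[Section~V.3]{DGZ}), a space with such a bump has an equivalent $2$-smooth norm.
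\end{proof}

The absence of $\ell_2$ will be used only through the following variant of Pitt's theorem.

\begin{lemma}\label{LQ}
Let $X$ be $2$-smooth and not contain $\ell_2$. For every $q\in\Q(X)$ and $\eps>0$, there are an $m\in\N$ and a bounded linear $L:X\to\R^m$ such that
\[
|q(h)|\le|Lh|^2+\eps\|h\|^2\quad(h\in X).
\]
In particular, $q$ is weakly continuous on bounded sets.
\end{lemma}

\begin{proof}
Let $B$ be the symmetric bilinear form of $q$. Suppose that every closed subspace of finite codimension contains a unit vector $e$ with $q(e)>\eps/3$. We can then choose inductively unit vectors $e_j$ with $q(e_j)>\eps/3$, $B(e_i,e_j)=0$ for $i<j$, and
\[
|\ang{Jx,e_j}|\le2^{-j}\|x\|\quad\text{for }x\in E_j:=\operatorname{span}\{e_i\mid i<j\}.
\]
Indeed, $J$ maps the unit sphere of $E_j$ onto a compact set, and it suffices that a finite $2^{-j}$-net of this set annihilate $e_j$. By \eqref{sm}, $\|x+te_j\|^2\le(1+2^{-j})\|x\|^2+(K+1)t^2$ for $x\in E_j$. Therefore
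\[
\frac{\eps}{3\|q\|}\sum_jt_j^2\le\Big\|\sum_jt_je_j\Big\|^2\le3(K+1)\sum_jt_j^2 ,
\]
and $X$ contains $\ell_2$, a contradiction.

The same applies to $-q$. Hence, $|q|\le(\eps/3)\|\cdot\|^2$ on the kernel of some bounded finite-rank projection $\Pi$. From $q(h)=q(h-\Pi h)+2B(\Pi h,h)-q(\Pi h)$ we get
\[
|q(h)|\le(2\eps/3)\|h\|^2+C\|\Pi h\|\|h\|+C\|\Pi h\|^2\le\eps\|h\|^2+C'\|\Pi h\|^2 .
\]
This gives $L$. The last assertion follows from $q(x+h)-q(x)=2B(x,h)+q(h)$.
\end{proof}

We now prove a partial converse to Theorem~\ref{Tsm} which assumes no twice differentiable function on $X$. The idea is to record second-order terms in an additional variable and to use first-order smoothness in that variable. The auxiliary function is built by Burkholder's method \cite{Bu}. Step~1 below is a known argument from the theory of polynomials (cf.\ \cite{AAD}), and Step~2 is a form of the Burkholder--Davis--Gundy inequality (cf.\ \cite{Ya}).

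\begin{theorem}\label{TUMD}
A UMD space of type $2$ which does not contain $\ell_2$ has \EK.
\end{theorem}

\begin{proof}
A UMD space of type $2$ has martingale type $2$. By Pisier's renorming theorem \cite{Pi}, we can assume \eqref{sm}.

\emph{Step 1: the space of covariances.}
Let $\T:=\Q(X)^*$, and let $\delta_h\in\T$ be the evaluation at $h\in X$, so that $\|\delta_h\|=\|h\|^2$. For each $\phi\in\T^*$, the function $h\mapsto\ang{\phi,\delta_h}$ is a quadratic form of norm at most $\|\phi\|$. By Lemma~\ref{LQ} and reflexivity of $X$, the set $\{\delta_h\mid h\in\cB\}$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull. This hull is then weak$^*$ closed, and by the bipolar theorem it is the unit ball of $\T$. Consequently, $\T$ is reflexive. Moreover, by successive approximation, each $C\in\T$ is the sum of a series $\sum_l\pm\delta_{y_l}$ with $\sum_l\|y_l\|^2\le2\|C\|$.

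\emph{Step 2: a martingale inequality.}
Take such a series for a finite sum $C=\sum_j\delta_{x_j}$. Evaluating it at the forms $\ang{x^*,\cdot}^2$, we get $\sum_j\ang{x^*,x_j}^2\le\sum_l\ang{x^*,y_l}^2$ for all $x^*\in X^*$. Let $r_j$ and $g_j$ be Rademacher and standard Gaussian sequences. The comparison of Rademacher and Gaussian sums, Gaussian covariance domination \cite[Section~6.1]{HNVW} and \eqref{sm} give
\[
\E\Big\|\sum_jr_jx_j\Big\|^2\le\frac\pi2\,\E\Big\|\sum_jg_jx_j\Big\|^2\le\frac\pi2\,\E\Big\|\sum_lg_ly_l\Big\|^2\le\pi K\Big\|\sum_j\delta_{x_j}\Big\| .
\]
Averaging the UMD inequality over the signs, we find a constant $M$ such that
\begin{equation}\label{bdg}
2\,\E\Big\|\sum_jd_j\Big\|^2\le M\,\E\Big\|\sum_j\delta_{d_j}\Big\|
\end{equation}
for all finite, finitely valued martingale difference sequences $(d_j)$ with mean zero.

\emph{Step 3: the auxiliary function.}
With the supremum over all such sequences, define
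\[
U(x,C):=\sup\E\Big(\Big\|x+\sum_jd_j\Big\|^2-M\Big\|C+\sum_j\delta_{d_j}\Big\|\Big)\quad(x\in X,\ C\in\T).
\]
This function is lsc and, by \eqref{bdg},
\begin{equation}\label{U1}
\|x\|^2-M\|C\|\le U(x,C)\le2\|x\|^2+M\|C\| .
\end{equation}
Fix $(x,C)$ and put $\psi(h):=U(x+h,C+\delta_h)$. Concatenation of martingales shows that $\sum_j\theta_j\psi(h_j)\le\psi(0)$ for each convex combination $\sum_j\theta_jh_j=0$. So the least concave majorant of $\psi$ equals $\psi(0)$ at $0$. It is bounded below on bounded sets by \eqref{U1}, and is therefore finite and continuous. A supergradient $p\in X^*$ of it at $0$ satisfies
\begin{equation}\label{U2}
U(x+h,C+\delta_h)\le U(x,C)+\ang{p,h}\quad(h\in X).
\end{equation}
If $\|x\|,\|C\|\le1$, then \eqref{U1} and \eqref{U2} yield $\|p\|\le2+3M$.

\emph{Step 4: minimisation.}
Being reflexive, $\T$ has an equivalent Fr\'echet differentiable norm $|\cdot|\ge(M+1)\|\cdot\|$; see \cite[Chapter~VII]{DGZ}. The function $\chi(C):=(|C|^2+16^{-2})^{1/2}$ is Lipschitz and Fr\'echet differentiable, and $U(x,C)+\chi(C)\ge\|x\|^2+\|C\|$.

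For normalised data, apply Theorem~\ref{TSt} on the product of the closed unit balls to
\[
\Phi(x,C):=f(x)+16\big(U(x,C)+\chi(C)\big).
\]
Since $\Phi(0,0)=1$, there is an $(\ell_1,\ell_2)$ of norm at most $1$ such that $\Phi-(\ell_1,\ell_2)$ has a minimiser $(x,C)$ with $\Phi(x,C)\le2$. Then $f(x)\le2$ and $\|x\|^2+\|C\|\le3/16$, so that $(x,C)$ is an interior point. Compare it with $(x+h,C+\delta_h)$ and use \eqref{U2}:
\[
f(x+h)-f(x)\ge\ang{\ell_1-16p,h}+\ang{\ell_2-16\chi'(C),\delta_h}+o(\|h\|^2).
\]
This exhibits an element of $\sd^2f(x)$ whose norm is bounded independently of $f$.
\end{proof}

\section{Second-order sum rule}\label{S4}

In this section, $X$ has \EK. By Theorem~\ref{Tsm}, we can and do assume \eqref{sm}.

Given $F:E\to\R_\infty$ and a bounded linear map $\pi:E\to W$, the \emph{marginal} of $F$ along $\pi$ is the lsc function
\[
v(z):=\sup_{s>0}\ \inf\{F(e)\mid\|\pi e-z\|<s\}\quad(z\in W).
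\]
The first lemma lifts second-order information from $v$ to $F$. Reductions of this kind go back to Lions \cite{Lions}; see also \cite{CKS}.

\begin{lemma}\label{Llift}
Let $E$ be reflexive, let $W$ satisfy \eqref{sm}, and let $F$ be lsc and bounded below with bounded domain. If $(z^*,q)\in\sd^2_\eps v(z)$ with $\eps>0$, then there are $e^j\in E$ and $e^{*j}\in E^*$ such that
\[
\pi e^j\to z,\quad F(e^j)\to v(z),\quad e^{*j}\to\pi^*z^*,\quad(e^{*j},q\circ\pi)\in\sd^2_{3K\|\pi\|^2\eps}F(e^j).
\]
\end{lemma}

\begin{proof}
Put $\phi(w):=v(z)+\ang{z^*,w}+q(w)-3\eps\|w\|^2$. Choose $s>0$ so that $v(z+w)\ge\phi(w)+\eps\|w\|^2$ for $\|w\|\le s$. On the set $\{e\mid\|\pi e-z\|\le s\}$, the function $G(e):=F(e)-\phi(\pi e-z)$ satisfies $G(e)\ge\eps\|\pi e-z\|^2$ and has infimum $0$. By Theorem~\ref{TSt}, there are $\ell^j\to0$ and minimisers $e^j$ of $G-\ell^j$ on this set, with $G(e^j)\to0$. Hence, $w^j:=\pi e^j-z\to0$ and $F(e^j)\to v(z)$. For large $j$, the constraint is inactive, and by \eqref{sm}
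\[
F(e^j+e)-F(e^j)\ge\ang{\pi^*\phi'(w^j)+\ell^j,e}+q(\pi e)-3K\eps\|\pi e\|^2
\]
for all small $e$. Finally, $\phi'(w^j)\to z^*$.
\end{proof}

\begin{lemma}\label{Ldense}
Let $v:X^m\to\R_\infty$ be lsc, $z_0\in\dom v$ and $\eps>0$. Then there is a $z\in z_0+\eps\B$ such that $v(z)<v(z_0)+\eps$ and $\sd^2_\eps v(z)\ne\emptyset$.
\end{lemma}

\begin{proof}
For $m=1$, apply \EK\ with $\eta<\eps/\kappa$ and small $r$. Let $m>1$, and assume the assertion for $m-1$. Write points as $(y,x)\in X^{m-1}\times X$, take $z_0=0$, and put $\ga:=\eps/(1+5K^2)$.

Choose $r\in(0,\eps)$ so that $v$ is bounded below on $r\cB$. Let $F_1(y,x):=v(y,x)+\lambda\|x\|^2$ on $r\cB$ and $+\infty$ elsewhere, with $\lambda>0$ so large that $F_1(y,x)<v(0)+\eps$ implies $\|x\|<r/2$. Apply the induction hypothesis at $0$ to the marginal of $F_1$ along $(y,x)\mapsto y$, and then Lemma~\ref{Llift}. We obtain a $z_1\in r\B$ with $v(z_1)\le F_1(z_1)<v(0)+\eps$ and $\sd^2_{3K\ga}F_1(z_1)\ne\emptyset$.

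In view of \eqref{sm}, there are a continuous polynomial $P$ of degree at most $2$ with $P(0)=v(z_1)$ and an $s>0$ such that
\[
F_2(w):=v(z_1+w)-P(w)+5K\ga\|w\|^2\ge K\ga\|w\|^2-K\lambda\|x\|^2
\]
for $w=(y,x)\in s\cB$. Set $F_2:=+\infty$ elsewhere. The marginal of $F_2$ along $(y,x)\mapsto x$ vanishes at $0$. By the case $m=1$ and Lemma~\ref{Llift}, there are $w^j=(y^j,x^j)$ with $x^j\to0$, $\limsup_jF_2(w^j)\le0$ and $\sd^2_\ga F_2(w^j)\ne\emptyset$. The displayed inequality forces $w^j\to0$, and so $\limsup_jv(z_1+w^j)\le v(z_1)$. By \eqref{rule}, the point $z:=z_1+w^j$ has the required properties for large $j$.
\end{proof}

As in the first-order theory \cite{BZ}, a point $\bar x\in\bigcap_i\dom f_i$ is a \emph{decoupled local minimiser} of $f_1+\ldots+f_n$ if there is an $r>0$ such that $\liminf_j\sum_if_i(x_i^j)\ge\sum_if_i(\bar x)$ whenever $x_i^j\in\bar x+r\cB$ and $x_i^j-x_n^j\to0$ for all $i$. A local minimiser is decoupled if all the functions but one are Lipschitz near it.

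\begin{theorem}[Second-order sum rule]\label{Tsum}
Let $X$ have \EK, let $f_1,\ldots,f_n:X\to\R_\infty$ be lsc, and let $\bar x\in\bigcap_i\dom f_i$. Assume one of the following:
\begin{enumerate}
\item $X$ does not contain $\ell_2$, and $\bar x$ is a decoupled local minimiser of $\sum_if_i$;
\item the functions are weakly lsc, and $\bar x$ is a local minimiser of $\sum_if_i$.
\end{enumerate}
Then, for every $\eps>0$, there are $x_i\in\bar x+\eps\B$ and $(x_i^*,q_i)\in\sd^2f_i(x_i)$ such that
\[
|f_i(x_i)-f_i(\bar x)|<\eps\quad(i=1,\ldots,n),\qquad\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^nq_i\succeq-\eps .
\]
\end{theorem}

\begin{proof}
Assume that $\bar x=0$ and $f_i(0)=0$. Choose $r\in(0,1]$ so that the minimality holds on $r\cB$ and the functions are bounded below there. Fix $\ga\in(0,r)$. Put $D:=(r\cB)^n$ and
\[
F(\bb x):=\sum_{i=1}^nf_i(x_i)+\ga\|\bb x\|^2+i_D(\bb x).
\]
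For a bounded linear $L:X\to\R^m$, write $\Lambda(\bb h):=\sum_{i<n}|L(h_i-h_n)|^2$.

\emph{Step 1: a penalty of finite rank.}
We claim that there are $L$, $\bb y\in X^n$ and $\bb y^*\in(X^*)^n$ such that $\|\bb y\|<\ga$, $|f_i(y_i)|<\ga$, $\|\sum_iy_i^*\|<\ga$ and
\begin{equation}\label{star}
F(\bb y+\bb h)-F(\bb y)-\ang{\bb y^*,\bb h}+\Lambda(\bb h)\ge-3\ga\|\bb h\|^2\quad\text{for all small }\bb h .
\end{equation}
Note that, by lower semicontinuity, $\bb y^j\to0$ and $\limsup_j\sum_if_i(y_i^j)\le0$ imply $f_i(y_i^j)\to0$ for each $i$.

In case (i), let $\pi\bb x:=(x_i-x_n)_{i<n}\in X^{n-1}$. The marginal of $F$ along $\pi$ vanishes at $0$, and the components of any $\pi^*z^*$ add up to zero. Lemmas~\ref{Ldense} and~\ref{Llift} therefore give sequences with
\[
\pi\bb y^j\to0,\quad\limsup_jF(\bb y^j)\le0,\quad\sum_iy_i^{*j}\to0,\quad(\bb y^{*j},q^j\circ\pi)\in\sd^2_\ga F(\bb y^j).
\]
Decoupled minimality implies that $\bb y^j\to0$. Fix a large $j$. By Lemma~\ref{LQ} in $X^{n-1}$, there are finite-rank maps $L_i$ from $X$ to a Euclidean space such that
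\[
q^j(\pi\bb h)\ge-\Big|\sum_{i<n}L_i(h_i-h_n)\Big|^2-\ga\|\bb h\|^2 .
\]
With $L:=\sqrt n\,(L_1,\ldots,L_{n-1})$, this yields \eqref{star}.

In case (ii), let $\eta>0$. The set $\{\bb x\in D\mid\sum_if_i(x_i)\le-\eta\}$ is weakly compact and does not meet the diagonal. By compactness, we can choose $L$ so that $\Lambda$ exceeds any given constant on this set. Thus, we can arrange that $\sum_if_i(x_i)+\Lambda(\bb x)\ge-\eta$ on $D$. By Theorem~\ref{TSt}, for some $\ell$ with $\|\ell\|<\eta$, the function $F+\Lambda-\ell$ has a minimiser $\bb y$ with $F(\bb y)+\Lambda(\bb y)\le\eta$. Then $\ga\|\bb y\|^2\le2\eta$ and $\sum_if_i(y_i)\le\eta$. The components of $\Lambda'(\bb y)$ add up to zero. So the claim holds with $\bb y^*:=\ell-\Lambda'(\bb y)$ if $\eta$ is small.

\emph{Step 2: reduction to finite dimensions.}
For a small $s>0$, define
\[
G_i(h):=f_i(y_i+h)-f_i(y_i)+\ga\|y_i+h\|^2-\ga\|y_i\|^2-\ang{y_i^*,h}+4\ga\|h\|^2+i_{s\cB}(h).
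\]
By \eqref{star}, $\sum_iG_i(h_i)+\Lambda(\bb h)\ge\ga\|\bb h\|^2$ for all $\bb h$. In particular,
\begin{equation}\label{Gi}
G_i(h)\ge\ga\|h\|^2-n|Lh|^2 .
\end{equation}
It follows that the marginals $g_i$ of $G_i$ along $L$ satisfy the assumptions of Theorem~\ref{TCI}. Apply that theorem and then Lemma~\ref{Llift}. We obtain $h_i\in X$ and
\[
(h_i^*,p_i\circ L)\in\sd^2_\ga G_i(h_i)\quad\text{with}\quad\sum_ip_i\circ L\succeq-\ga,
\]
where $|Lh_i|$, $|G_i(h_i)|$ and $\|h_i^*\|$ are as small as we please. By \eqref{Gi}, the same is true of $\|h_i\|$, and hence of $|f_i(y_i+h_i)-f_i(y_i)|$. Make all these numbers smaller than $\min\{s,\ga\}$.

\emph{Step 3: removal of the errors.}
Put $x_i:=y_i+h_i$ and $x_i^*:=y_i^*+h_i^*-\ga Jx_i-4\ga Jh_i$. By \eqref{rule},
\[
(x_i^*,p_i\circ L)\in\sd^2_{(1+5K)\ga}f_i(x_i).
\]
The numbers $\|x_i\|$, $|f_i(x_i)|$ and $\|\sum_ix_i^*\|$ are $O(\ga)$. Lemma~\ref{Lel}(ii) provides elements of $\sd^2f_i$ at nearby points for which these estimates persist and
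\[
\sum_iq_i\succeq-\big(1+2n\kappa(1+5K)\big)\ga .
\]
It remains to take $\ga$ small enough.
\end{proof}

In Hilbert spaces, case (ii) is close to the maximum principle of \'Swi\k{e}ch \cite{Sw}. Case (i) is the main point. It applies, for instance, to arbitrary Lipschitz functions on $\ell_p$ with $2<p<\infty$.

\section{Generalised separation of order two}\label{S5}

We begin with a quantitative statement. The sum rule will be used in $X\times\R$, the additional variable being the amount of translation in a fixed direction $\bb d$. This is what allows the normals to be cancelled exactly without a bound on the norms of the forms.

\begin{theorem}\label{Tq}
Let $X$ have \EK\ and satisfy \eqref{sm}, and let $A_1,\ldots,A_n\subset X$ be closed sets containing $0$. Suppose that either $X$ does not contain $\ell_2$ or the sets are weakly closed. Let $\beta,\rho>0$, $\beta\rho\le1/10$, $\|\bb a\|\le\beta\rho^2$ and
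\[
\bigcap_{i=1}^n(A_i-a_i)\cap\rho\cB=\emptyset .
\]
Then there are $y_i\in A_i$, $(x_i^*,q_i)\in N^2_{A_i}(y_i)$, a unit vector $\bb d\in X^n$ and a $\theta\in X^*$ such that $\|\bb y\|\le(\sqrt n+1)\rho$, $\|\theta\|\le10\beta\rho$, and the operators $S_ix:=x+\ang{\theta,x}d_i$ satisfy
\[
\|\bb x^*\|=1,\qquad\sum_{i=1}^nx_i^*\circ S_i=0,\qquad\sum_{i=1}^nq_i\circ S_i\succeq-12K\beta .
\]
\end{theorem}

\begin{proof}
Write $\Delta x:=(x,\ldots,x)$ and consider on $A_1\times\ldots\times A_n\times X$ the continuous function
\[
G(\bb y,x):=\|\Delta x+\bb a-\bb y\|+2\beta\|x\|^2 .
\]
We have $G(0,0)\le\beta\rho^2$, and the set $\{G\le2\beta\rho^2\}$ is bounded. Let $\ga>0$ be small. By Theorem~\ref{TSt}, there are $\ell_0,\ldots,\ell_n\in\ga\B_{X^*}$ such that $G(\bb y,x)-\ang{\ell_0,x}-\sum_{i\ge1}\ang{\ell_i,y_i}$ has a local minimiser $(\hat{\bb y},\hat x)$ with $G(\hat{\bb y},\hat x)<2\beta\rho^2$. Then $\|\hat x\|<\rho$ and $\|\hat{\bb y}\|<(\sqrt n+1)\rho$. By the assumption, $\bb z:=\Delta\hat x+\bb a-\hat{\bb y}\ne0$.

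Put $\bb d:=\bb z/\|\bb z\|$ and $\pi_i(x,t):=x+td_i$. For $w=(x,t)\in X\times\R$, define
\begin{align*}
f_0(w)&:=-t+2\beta\|\hat x+x\|^2-\ang{\ell_0,x},\\
f_i(w)&:=i_{A_i}(\hat y_i+\pi_iw)-\ang{\ell_i,\pi_iw}\quad(i=1,\ldots,n).
\end{align*}
Take small $w_i=(x_i,t_i)\in\dom f_i$ $(i=0,\ldots,n)$ and put $y_i:=\hat y_i+\pi_iw_i$ for $i\ge1$. Then
\[
\Delta(\hat x+x_0)+\bb a-\bb y=(\|\bb z\|-t_0)\bb d+\big(\pi_i(w_0-w_i)\big)_{i=1}^n .
\]
Comparing $(\bb y,\hat x+x_0)$ with the local minimiser, we get
\[
\sum_{i=0}^nf_i(w_i)\ge\sum_{i=0}^nf_i(0)-2\sum_{i=1}^n\|w_i-w_0\| .
\]
So $0$ is a decoupled local minimiser. If the sets are weakly closed, then all the $f_i$ are weakly lsc. By Lemma~\ref{Lel}(i) and Theorem~\ref{Tsum}, there are arbitrarily small $w_i$ and pairs $(w_i^*,p_i)\in\sd^2f_i(w_i)$ with
\begin{equation}\label{w}
\Big\|\sum_{i=0}^nw_i^*\Big\|<\ga,\qquad\sum_{i=0}^np_i\succeq-\ga .
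\end{equation}
We keep the notation $x_0$, $y_i$ for these points, and take them so small that $\|\hat x+x_0\|<\rho$ and $\|\bb y\|<(\sqrt n+1)\rho$. For the smooth function $f_0$, we have
\[
w_0^*=\big(2\beta J(\hat x+x_0)-\ell_0,-1\big),\qquad p_0(x,t)\le2K\beta\|x\|^2 .
\]

Let $i\ge1$. Since $f_i$ is invariant in the direction $(-d_i,1)$, we have $p_i(-d_i,1)\le0$ and $w_i^*=\pi_i^*(x_i^*-\ell_i)$ for some $x_i^*\in X^*$. Define
\[
q_i(h):=\max_{t\in\R}\big(p_i(h-td_i,t)-\ga t^2\big).
\]
The maximum is attained at a point $t(h)$ depending linearly and continuously on $h$, so $q_i\in\Q(X)$. Testing $(w_i^*,p_i)\in\sd^2f_i(w_i)$ on the increments $(h-t(h)d_i,t(h))$, we see that $(x_i^*,q_i)\in N^2_{A_i}(y_i)$. Also, $q_i(x+td_i)\ge p_i(x,t)-\ga t^2$.

If $\ga$ is small enough in terms of $n$, $\beta$ and $\rho$, then \eqref{w} now gives
\[
\Big\|\sum_ix_i^*\Big\|\le5\beta\rho,\qquad\ang{\bb x^*,\bb d}\ge\frac12,\qquad\sum_iq_i(x+td_i)\ge-3K\beta(\|x\|^2+t^2).
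\]
Set $\theta:=-\sum_ix_i^*/\ang{\bb x^*,\bb d}$. Then $\|\theta\|\le10\beta\rho\le1$, $\sum_ix_i^*\circ S_i=0$ and $\sum_iq_i\circ S_i\succeq-6K\beta$. Finally, divide all the pairs $(x_i^*,q_i)$ by $\|\bb x^*\|\ge1/2$.
\end{proof}

\begin{theorem}[Second-order sequential extended extremal principle]\label{TEP}
Let $X$ have \EK, and let $\Omega_1,\ldots,\Omega_n$ be closed. Suppose that either $X$ does not contain $\ell_2$ or the sets are weakly closed. Then, at every sequence $\sigx\subset\widehat\Omega$, conditions \AS\ and \GS\ are equivalent. In particular, extremality at $\sigx$ implies \GS.
\end{theorem}

\begin{proof}
By Proposition~\ref{Psuf}, it remains to derive \GS\ from \AS. By Theorem~\ref{Tsm}, we can assume \eqref{sm}. With the data from \AS, put
\[
A_i:=(T_i^k)^{-1}(\Omega_i-u_i^k),\qquad a_i:=(T_i^k)^{-1}a_i^k,
\]
\[
\rho:=\min\big\{\zeta(\bb u^k+\bb a^k;\bb T^k)/2,\ \|\bb a^k\|^{1/4}\big\},\qquad\beta:=\|\bb a\|/\rho^2 .
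\]
Both $\rho$ and $\beta$ tend to $0$ as $k\to\infty$, and Theorem~\ref{Tq} applies for large $k$. Composing the resulting $x_i^*$ and $q_i$ with $(T_i^k)^{-1}$, we get elements of $N^2_{\Omega_i}(u_i^k+T_i^ky_i)$. After multiplication by a factor tending to $1$, they satisfy \eqref{gs} with the operators $T_i^kS_i\to I$.
\end{proof}

To show that the assumptions on the space are necessary, we interpret \GS\ for an epigraph and a hypograph in $X=Y\times\R$. In the next lemma, all the data depend on $k$, and limits are taken as $k\to\infty$.

\begin{lemma}\label{Lepi}
Let a pair of sets in $Y\times\R$ satisfy \GS, with $u_i=(y_i,t_i)$. Suppose that $\Omega_1$ coincides near $u_1$ with $\{t\ge f_1(y)\}$, that $\Omega_2$ coincides near $u_2$ with $\{t\le-f_2(y)\}$, and that $f_2$ is continuously differentiable with $f_2'(y_2)\to0$. Then $t_1=f_1(y_1)$, and there are $(y_i^*,p_i)\in\sd^2f_i(y_i)$ and operators $V\to I$ on $Y$ such that
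\[
y_i^*\to0\quad\text{and}\quad p_1+p_2\circ V\succeq-o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{gs}, $x_1^*+x_2^*\to0$ and $\|x_i^*\|\to1/\sqrt2$. The normal $x_2^*$ is a positive multiple of $(f_2'(y_2),1)$. Hence,
\[
x_1^*=\lambda_1(y_1^*,-1),\qquad x_2^*=\lambda_2(y_2^*,1),\qquad\lambda_i\to1/\sqrt2,\qquad y_i^*\to0 .
\]
Since $\lambda_1>0$, we must have $t_1=f_1(y_1)$. The maps $E_1h:=(h,\ang{y_1^*,h})$ and $E_2h:=(h,-\ang{y_2^*,h})$ are isomorphisms of $Y$ onto $\ker x_1^*$ and $\ker x_2^*$. Put $p_i:=q_i\circ E_i/\lambda_i$.

Suppose that $(y_1^*,p_1)\notin\sd^2f_1(y_1)$. Then, for some $\eps>0$ and some nonzero $h\to0$, the point $u_1+(h,s)$ with $s:=\ang{y_1^*,h}+p_1(h)-\eps\|h\|^2$ lies in $\Omega_1$. But
\[
\ang{x_1^*,(h,s)}+q_1(h,s)=\lambda_1\eps\|h\|^2+O(\|h\|^3),
\]
which contradicts $(x_1^*,q_1)\in N^2_{\Omega_1}(u_1)$. The same argument, after the reflection $t\mapsto-t$, applies to $f_2$.

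By \eqref{gs}, $T_2T_1^{-1}$ maps $\ker x_1^*$ onto $\ker x_2^*$. The operators $V:=(\lambda_2/\lambda_1)^{1/2}E_2^{-1}T_2T_1^{-1}E_1$ tend to $I$. With $x:=T_1^{-1}E_1h$, we have $\lambda_1(p_1(h)+p_2(Vh))=q_1(T_1x)+q_2(T_2x)$, and the last assertion follows.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Description of the spaces]\label{Tmain}
For a Banach space $X\ne\{0\}$, the following are equivalent:
\begin{enumerate}
\item conditions \AS\ and \GS\ are equivalent for all finite collections of closed subsets of $X$, at all sequences;
\item every pair of closed subsets of $X$ which is extremal at a sequence satisfies \GS\ at that sequence;
\item $X$ has \EK\ and does not contain $\ell_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iii) $\Rightarrow$ (i) is contained in Theorem~\ref{TEP}, and (i) $\Rightarrow$ (ii) is immediate. Assume (ii), and write $X=Y\times\R$ after renorming.

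\emph{Step 1: $X$ has \EK.}
By Lemma~\ref{Lel}(i), it suffices to treat $Y$. Suppose that Definition~\ref{DEk} fails in $Y$ for each $\kappa=k\in\N$. After scaling, we get lsc functions $g_k:Y\to\R_\infty$ such that $g_k(0)=0$, $g_k\ge-1/k$ on $\cB$, and there are no $y\in\B$ and $(y^*,p)\in\sd^2g_k(y)$ with
\begin{equation}\label{bad}
g_k(y)\le1,\qquad\|y^*\|\le1,\qquad p\succeq-1 .
\end{equation}
The sets
\[
\Omega_1:=\bigcup_{k}\{(y,t)\mid\|y\|\le1,\ g_k(y)\le t-5k\le2\},\qquad\Omega_2:=\bigcup_kY\times[5k-1,5k]
\]
are closed and contain $x_1^k=x_2^k:=(0,5k)$. Take $a_1^k:=0$ and $a_2^k:=(0,2/k)$. If $\|(y,t)\|<1$ and $(y,5k+t)\in\Omega_1$, then $t\ge-1/k$. In this case $0<t+2/k<3$, so that $(y,5k+t+2/k)\notin\Omega_2$. Thus, $\zeta(\bb x^k+\bb a^k)\ge1$, and the pair is extremal at $\{\bb x^k\}$. By (ii), Lemma~\ref{Lepi} applies with $f_1:=g_k+5k$ and $f_2\equiv-5k$. Here $p_2\le0$, and so $p_1\succeq-o(1)$. Since $y_1\to0$, $g_k(y_1)\to0$ and $y_1^*\to0$, condition \eqref{bad} is satisfied for large $k$, a contradiction.

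\emph{Step 2: $X$ does not contain $\ell_2$.}
Otherwise, $Y$ contains $\ell_2$. By Step~1 and Theorem~\ref{Tsm}, $Y$ has type $2$. By Maurey's extension theorem \cite{Ma}, every copy of $\ell_2$ in a space of type $2$ is complemented. So there are bounded operators $S:\ell_2\to Y$ and $R:Y\to\ell_2$ with $RS=I$. We use a classical example from the theory of second-order differentiability (cf.\ \cite{BN}):
\[
f(y):=\sum_j\max\{(Ry)_j,0\}^2 .
\]
This function is convex, has a Lipschitz derivative, and $f'(0)=0$. Its epigraph and hypograph are extremal at the origin. By (ii), Lemma~\ref{Lepi} applies with $f_1:=f$ and $f_2:=-f$.

We have $p_1\le\|R\|^2\|\cdot\|^2$ and $p_2\le0$. Together with $p_1+p_2\circ V\succeq-o(1)$, this shows that $\|p_2\|$ is bounded in $k$. Since $V\to I$, it follows that
\begin{equation}\label{pp}
p_1+p_2\succeq-o(1)\quad\text{as }k\to\infty .
\end{equation}
Let $v_j:=Se_j$, where $(e_j)$ is the standard basis of $\ell_2$. The sequence $(v_j)$ is bounded and weakly null, and for all $y\in Y$ and $t>0$,
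\[
f(y-tv_j)-f(y)\to0,\qquad f(y+tv_j)-f(y)\to t^2\qquad(j\to\infty).
\]
Fix $k$. Test $(y_1^*,p_1)$ on the increments $-tv_j$ and $(y_2^*,p_2)$ on the increments $tv_j$. Letting first $j\to\infty$ and then $t\downarrow0$, we obtain
\[
\limsup_jp_1(v_j)\le0,\qquad\limsup_jp_2(v_j)\le-1 .
\]
This contradicts \eqref{pp}.
\end{proof}

\begin{corollary}\label{Cmain}
\begin{enumerate}
\item A Banach space with the properties in Theorem~\ref{Tmain} has an equivalent $2$-smooth norm.
\item A UMD space has these properties if and only if it has type $2$ and does not contain $\ell_2$.
\item They hold in finite-dimensional spaces and in $\ell_p$ for $2<p<\infty$. They fail in $\ell_p$ for all other $p\in[1,\infty]$, in $c_0$, in infinite-dimensional Hilbert spaces, and in $L_p[0,1]$ for every $p\in[1,\infty]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assertion (i) follows from Theorem~\ref{Tsm}, and (ii) from (i) and Theorem~\ref{TUMD}. The positive part of (iii) follows from Remark~\ref{Rsm}, as $\ell_p$ does not contain $\ell_2$ for $2<p<\infty$. The spaces $c_0$, $\ell_\infty$ and $\ell_p$ with $p<2$ do not have type $2$. The remaining spaces contain $\ell_2$.
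\end{proof}

\begin{remark}
\begin{enumerate}
\item The properties are isomorphic invariants. So they also hold in the Sobolev--Slobodeckij spaces $W^{s,p}(\R^d)$ with noninteger $s>0$ and $2<p<\infty$, which wavelet expansions identify with $\ell_p$ \cite{Me}.
\item In Hilbert spaces and in $L_p$ with $2\le p<\infty$, Theorem~\ref{TEP} still covers all weakly closed sets, by Remark~\ref{Rsm}.
\item Proposition~\ref{Psuf} limits further refinements. Any necessary condition for extremality which is inherited in the limit under the deformations \eqref{def} is already implied by \GS.
\end{enumerate}
\end{remark}

\section{Sequential necessary optimality conditions of order two}\label{S6}

Consider the problem
\begin{equation}\tag{$P$}\label{P}
\text{minimise }f(x)\quad\text{subject to }x\in\Omega,
\end{equation}
where $f:X\to\R_\infty$ is lsc and $\Omega$ is closed. By \cite[Section~4]{CKT}, a sequence $\{x^k\}\subset\Omega\cap\dom f$ is \emph{extremal} for \eqref{P} exactly when, for some $\rho>0$,
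\[
f(x^k)-\inf\{f(x)\mid x\in\Omega,\ \|x-x^k\|<\rho\}\to0 .
\]
If the optimal value is finite, then every minimising sequence is extremal, whether or not the value is attained.

\begin{theorem}\label{Topt}
Let $X$ have \EK, and let $\{x^k\}$ be extremal for \eqref{P}. Assume one of the following:
\begin{enumerate}
\item $X$ does not contain $\ell_2$, and $f$ is locally Lipschitz;
\item $f$ is weakly lsc, and $\Omega$ is weakly closed.
\end{enumerate}
Then there are $x_1^k\in X$, $x_2^k\in\Omega$, $(x_1^{*k},q_1^k)\in\sd^2f(x_1^k)$, $(x_2^{*k},q_2^k)\in N^2_\Omega(x_2^k)$ and $\eps^k\to0$ such that $x_i^k-x^k\to0$ $(i=1,2)$, $f(x_1^k)-f(x^k)\to0$ and
\[
x_1^{*k}+x_2^{*k}\to0,\qquad q_1^k+q_2^k\succeq-\eps^k .
\]
\end{theorem}

\begin{proof}
Assume \eqref{sm}. Choose positive $\eta_k\to0$ such that $f\ge f(x^k)-\eta_k$ on $\Omega\cap(x^k+\rho\B)$. For large $k$, apply \EK\ to $f+i_\Omega$ at $x^k$, with $\eta:=\eta_k$ and $r:=\eta_k^{1/4}$. We get a point $u\in\Omega\cap(x^k+r\B)$ and a pair $(u^*,q)\in\sd^2(f+i_\Omega)(u)$ with
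\[
f(u)-f(x^k)=O(\eta_k),\qquad\|u^*\|\le\kappa\eta_k^{3/4},\qquad q\succeq-\kappa\eta_k^{1/2}.
\]
Put $c:=2\kappa\eta_k^{1/2}$ and $f_3(x):=c\|x-u\|^2-\ang{u^*,x}$. Then $u$ is a local minimiser of $f+i_\Omega+f_3$. In case (i) it is decoupled, and in case (ii) the three functions are weakly lsc. Apply Theorem~\ref{Tsum} with $\eps:=\eta_k$. The resulting pair for $f_3$ satisfies $x_3^*=cJ(x_3-u)-u^*\to0$ and $q_3\le Kc\|\cdot\|^2$. Hence, the other two pairs have the required properties.
\end{proof}

If $f$ is twice Fr\'echet differentiable, the conclusion implies
\[
f'(x_1^k)+x_2^{*k}\to0,\qquad\tfrac12f''(x_1^k)(h,h)+q_2^k(h)\ge-\eps^k\|h\|^2\quad(h\in X),
\]
where $q_2^k$ accounts for the curvature of $\Omega$. These are counterparts, for general closed constraint sets and possibly divergent sequences, of the second-order sequential conditions of finite-dimensional nonlinear programming \cite{AHRS}.

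\section{Conclusions}\label{S7}

The sequential extended extremal principle has a second-order counterpart. For arbitrary closed sets, it holds exactly in the Banach spaces which have the second-order Ekeland property and do not contain $\ell_2$. These spaces play at order two the role that Asplund spaces play at order one.

Two questions remain open. First, we have made the criterion explicit for UMD spaces, but we do not know whether every $2$-smooth space without $\ell_2$ has \EK. The UMD assumption is used only to obtain \eqref{sm} and \eqref{bdg}. Second, our proof that \EK\ is necessary uses an unbounded sequence. The class of spaces in which extremality at a single point implies \GS\ may therefore be larger.

\end{document}
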